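\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Proof of Markov Payoff Equivalence\\ in Leader-Follower Reputation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Dalk\i ran and Y\"uksel on discounted reputation games with nested information and finitely many actions, signals and types. It states that Perfect Bayesian Equilibria and Markov Perfect Equilibria give the strategic long-lived player the same set of payoffs, provided that the short-lived players are never indifferent or break ties in his favor. The equilibrium concept is of leader-follower type: the short-lived players react to whichever strategy the long-lived player adopts. For this concept we give a short, self-contained proof that treats finite and infinite horizons at once. It uses an averaging identity and the principle of optimality, and it needs no backward induction, value iteration or measurable selection. We also show by example that the statement is false for the textbook concept, in which a change of strategy is not observed.
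\end{abstract}

\section{Introduction}

A seller who serves one customer after another accumulates a long public record. Customers use this record to form a belief about what kind of seller they face, and that belief is his reputation. Models of such relationships are much easier to solve if the seller can disregard the record and act on his reputation alone. It is therefore useful to know when this restriction loses no equilibrium payoffs.

Dalk\i ran and Y\"uksel \cite[Theorems III.1 and III.2]{DY} gave such a result for an equilibrium concept that they describe as ``Stackelberg in the policy space.'' In this paper we give a simpler proof. The idea is that a given equilibrium already contains all the optimal moves that a Markov equilibrium needs, so no dynamic program has to be solved. We first review the work on which we draw.

\subsection{Related Literature}

The model with commitment types and short-lived opponents is that of Fudenberg and Levine \cite{FL89,FL92}; see \cite{MS} for a survey. In continuous time, Faingold and Sannikov \cite{FS} found conditions under which the equilibrium is unique and Markov in the reputation.

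The proof in \cite{DY} comes from zero-delay coding. A first backward induction, modeled on Witsenhausen \cite{Wit}, removes the private history. A second, modeled on Walrand and Varaiya \cite{WV}, replaces the public history by the belief. The infinite horizon is then reached as a limit of finite horizons, through value iteration and measurable selection. Wood, Linder, and Y\"uksel \cite[Proposition 2]{WLY} take the same route for discounted coding, and Vasal \cite{Vasal} uses backward recursion to construct Markov Stackelberg equilibria of finite-horizon sender-receiver games. We know of no other proof of the theorem of \cite{DY}.

The ideas behind our proof are classical. Replacing a strategy by its conditional average goes back to Derman and Strauch \cite{DS}, and a reduction to public strategies against short-lived players appears in \cite{FL94}. Building a stationary optimal policy from the first moves of optimal policies is due to Blackwell \cite{Bla}; see also \cite{Ork}. Comparing a leader's payoff with the best and the worst tie-breaking, and mixing the two, follows von Stengel and Zamir \cite{vSZ}. Our contribution is the observation that these ideas suffice. We prove every step that we take from them.

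{\bf Contributions of the paper.} (i) For the leader-follower concept, and under either alternative of the assumption on ties in \cite{DY}, we prove the payoff equivalence for every discount factor and every finite or infinite horizon. Private strategies and mixed commitment types are allowed, and no rank or support condition is placed on the signals. (ii) In the same setting, we show that the Markov equilibrium can be made optimal after every public history, and that equilibria with favorable tie-breaking exist and share one payoff. (iii) We show that the equivalence fails if deviations are evaluated against a fixed strategy of the short-lived players. We do not revisit the results of \cite{DY} on undiscounted payoffs, continuity, or payoff bounds.

Section II describes the model and the example. Section III, with Appendices A and B, is the complete proof of the equivalence. Section IV contains the supplements in (ii), on which that proof does not depend.

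\section{The Model}

Player 1 is active in all periods $0\le t<T$, where $T\in\{1,2,\dots\}\cup\{\infty\}$. In each period he meets a new Player 2.

{\bf The stage game.} Player 1 chooses $a_t\in\mathbb A^1$, and a public signal $s_t\in\mathbb S$ is drawn from $\rho(\cdot|a_t)$. Player 2 sees $s_0,\dots,s_t$ and chooses $b_t\in\mathbb A^2$. Player 1 then receives a private signal whose law depends on $(a_t,b_t)$. The stage payoffs are $u^1(a_t,b_t)$ and $u^2(a_t,b_t)$. All action and signal sets are finite, and we discard public signals that no action can generate. For $\alpha\in\Delta(\mathbb A^1)$ we write $\rho(s|\alpha)=\sum_a\alpha(a)\rho(s|a)$.

{\bf The information structure.} Player 1 privately knows his type $\omega$, drawn from a full-support prior $\mu_0$ on a finite set $\Omega=\{\omega^n\}\cup\hat\Omega$. A commitment type $\omega\in\hat\Omega\subset\Delta(\mathbb A^1)$ plays the mixed action $\omega$ in every period. The normal type $\omega^n$ uses a behavioral strategy $\sigma^1$, which may depend on his past actions and on all past signals, private and public.

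A \emph{public history} is a string $h=(s_0,\dots,s_{t-1})$, of length $|h|=t$. A \emph{policy} is a strategy of the normal type that depends only on the public history, that is, a map $h\mapsto x(h)\in\Delta(\mathbb A^1)$. A strategy of the Player 2s is a map $(h,s)\mapsto\sigma^2(h,s)\in\Delta(\mathbb A^2)$. A profile $\sigma=(\sigma^1,\sigma^2)$ induces a law $P_\sigma$ on types and plays. With discount factor $\delta\in(0,1)$, the normal type earns
\[
\pi_1(\sigma)=(1-\delta)\,\mathbb E_\sigma\Big[\sum_{t<T}\delta^t u^1(a_t,b_t)\,\Big|\,\omega^n\Big].
\]

{\bf The equilibrium concept.} As in \cite{DY}, $\sigma^2$ is a \emph{best response} to $\sigma^1$ if, $P_\sigma$-almost surely, each $b_t$ maximizes $b\mapsto\mathbb E_\sigma[u^2(a_t,b)\,|\,s_0,\dots,s_t]$. The leader-follower concept is specified in words after Lemma III.1 of \cite{DY}. It is also built into the dynamic program there, in which beliefs and replies move with the control that Player 1 selects. We formalize it as follows.

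\begin{definition}\label{def:eq}
A \emph{reaction} $R$ assigns to every strategy $\sigma^1$ a best response $R(\sigma^1)$. A (leader-follower) \emph{Perfect Bayesian Equilibrium} is a pair $(\sigma^1,R)$ such that
\[
\pi_1(\sigma^1,R(\sigma^1))\ge\pi_1(\tilde\sigma^1,R(\tilde\sigma^1))\quad\text{for every strategy }\tilde\sigma^1.
\]
Its profile is $\sigma=(\sigma^1,R(\sigma^1))$. It is a \emph{Markov Perfect Equilibrium} if, in this profile, the mixed actions at time $t$ depend only on the belief $P_\sigma(\omega=\cdot\,|\,s_0,\dots,s_{t-1})$, on $T-t$, and, for Player 2, on $s_t$.
\end{definition}

When $T=\infty$, the quantity $T-t$ is constant, so Markov equilibria are stationary. One may also require Player 1 to be optimal after every public history. Section IV shows that our main theorem is unaffected by this requirement.

\subsection{Motivating Example: A Coordination Game}

In the textbook notion of Perfect Bayesian Equilibrium, $\sigma^2$ stays fixed when Player 1 deviates. The following game shows why the distinction matters. Both players choose $H$ or $L$, with payoffs
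\begin{center}
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{$H$} & \multicolumn{1}{c}{$L$}\\ \cline{2-3}
$H$ & $2,2$ & $0,0$\\ \cline{2-3}
$L$ & $0,0$ & $1,1$\\ \cline{2-3}
\end{tabular}
\end{center}
The public signal is $+$ or $-$, with $\rho(+|H)=\rho(-|L)=2/3$. There is one commitment type, who plays $H$ and has prior probability $1/10$. Let $\delta=1/10$ and $2\le T\le\infty$.

Suppose that everyone plays $H$, except that the normal type and Player 2 play $L$ at $t=1$ if $s_0=-$. The first signal then says nothing about the type. It serves as a public coordination device, in the familiar way, and a Markov strategy cannot use it.

\begin{proposition}\label{prop:ex}
This profile is a Perfect Bayesian Equilibrium in the textbook sense, and no Player 2 is ever indifferent in it. Its payoff to the normal type is not attained by any textbook equilibrium in which his mixed action depends only on the belief and the date.
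\end{proposition}

\noindent{\bf Proof.} See Appendix C.\medskip

Thus the payoff equivalence is false for the textbook notion, even without ties. From now on, equilibrium is meant in the sense of Definition \ref{def:eq}.

\section{Optimal Policies and Equilibrium Payoffs}

We first express the payoff of any profile through a policy. We then show that, whenever an optimal policy exists, a Markov one is optimal too. The link with equilibrium is Assumption III.1 of \cite{DY}, which in our notation reads as follows.

\begin{assumption}\label{ass}
The equilibrium $(\sigma^1,R)$ has one of two properties.
\begin{itemize}
\item[(i)] Under its profile, almost surely no Player 2 holds a posterior on $a_t$ that makes him indifferent between two actions.
\item[(ii)] Whenever a Player 2 has several best replies, $R$ chooses among those that give the normal type the highest expected stage payoff, conditional on the public signals so far.
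\end{itemize}
\end{assumption}

In case (i), the way $R$ breaks ties after a deviation is unrestricted and may depend on the whole history.

\subsection{Construction of the Control Problem}

\begin{itemize}
\item {\bf The state} is $z=(\mu,k)$, where $\mu\in\Delta(\Omega)$ is a belief and $k$ is the number of periods left. The initial state is $z_0=(\mu_0,T)$.

\item {\bf The control} is the mixed action $\alpha\in\Delta(\mathbb A^1)$ of the normal type. Put $\alpha_{\omega^n}=\alpha$, and $\alpha_\omega=\omega$ for $\omega\in\hat\Omega$. The type, action and signal then have the joint law
\[
q_{\mu,\alpha}(\omega,a,s)=\mu(\omega)\,\alpha_\omega(a)\,\rho(s|a).
\]

\item {\bf The transition.} Conditioning $q_{\mu,\alpha}$ on $s$ gives a belief $\mu'$ on types and a posterior $\kappa$ on actions. The next state is $F(z,\alpha,s)=(\mu',k-1)$, where $\infty-1=\infty$. If $s$ has probability zero under $q_{\mu,\alpha}$, we let $\mu'$ be the point mass $\mu^n$ at $\omega^n$, and take $\kappa(a)$ proportional to $\rho(s|a)$. This convention matters only in Section IV.

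\item {\bf The reward.} Let $BR(\mu,\alpha,s)$ be the set of Player 2's best replies to $\kappa$. Let
\[
g(\alpha,s,b)=\sum_a\alpha(a)\rho(s|a)u^1(a,b),
\]
extended linearly to mixed $b$. A \emph{reply rule} $\gamma$ selects a mixed action $\gamma(\mu,\alpha,s)$ supported on $BR(\mu,\alpha,s)$. It is \emph{favorable} if it maximizes $g(\alpha,s,\cdot)$ on this set, and \emph{unfavorable} if it minimizes it. Given $\gamma$, the reward is
\[
r(\mu,\alpha)=\sum_s g\big(\alpha,s,\gamma(\mu,\alpha,s)\big).
\]
\end{itemize}

Starting from $z=(\mu,k)$, a policy $x$ determines through $F$ a state $z_h=(\mu_h,k-|h|)$ at each public history. It also determines weights $p_x(\emptyset)=1$ and $p_x(hs)=p_x(h)\rho(s|x(h))$. Set
\[
J(z,x)=(1-\delta)\sum_{|h|<k}\delta^{|h|}p_x(h)\,r(\mu_h,x(h)),\qquad V(z)=\sup_x J(z,x).
\]
Both are bounded by $\|u^1\|_\infty$ in absolute value, and both vanish when $k=0$. We call $x$ \emph{optimal at $z$} if $J(z,x)=V(z)$. Write $\alpha=x(\emptyset)$ for the first move of $x$, and $x_s(h)=x(sh)$ for its continuation after $s$. Splitting off the first term gives, for $k\ge1$,
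\begin{equation}\label{eq:rec}
J(z,x)=(1-\delta)\,r(\mu,\alpha)+\delta\sum_s\rho(s|\alpha)\,J\big(F(z,\alpha,s),x_s\big).
\end{equation}

To connect this with the game, define the \emph{public version} of a profile $\sigma$ to be the policy
\[
x(h)=P_\sigma(a_{|h|}=\cdot\;|\,\omega^n,h).
\]
Where $P_\sigma(\omega^n,h)=0$, let $x(h)$ be $\sigma^1(h)$ if $\sigma^1$ is a policy, and a fixed action otherwise.

\begin{lemma}\label{lem:avg}
Let $\sigma$ be any profile and $x$ its public version, started from $z_0$.
\begin{itemize}
\item[(a)] If $P_\sigma(h)>0$ and $t=|h|$, the law of $(\omega,a_t,s_t)$ given $h$ is $q_{\mu_h,x(h)}$. Hence $\sigma^2$ is a best response if and only if $\sigma^2(h,s)$ is supported on $BR(\mu_h,x(h),s)$ whenever $P_\sigma(hs)>0$.
\item[(b)] The normal type earns
\begin{equation}\label{eq:pay}
\pi_1(\sigma)=(1-\delta)\sum_{|h|<T}\sum_s\delta^{|h|}p_x(h)\,g\big(x(h),s,\sigma^2(h,s)\big),
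\end{equation}
and a term with $P_\sigma(hs\,|\,\omega^n)=0$ vanishes whatever the reply.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} See Appendix A.\medskip

Every reply rule defines a reaction $R_\gamma$, which answers $\sigma^1$ by $\sigma^2(h,s)=\gamma(\mu_h,x(h),s)$. This is not circular, because $\mu_h$ and $x(h)$ depend only on $\sigma^1$ and on replies in earlier periods. By \eqref{eq:pay}, a strategy with public version $x$ earns exactly $J(z_0,x)$ against $R_\gamma$.

\subsection{Optimal Policies}

Fix a reply rule, and let $D$ be the set of states at which some policy is optimal.

\begin{lemma}\label{lem:first}\
\begin{itemize}
\item[(a)] If $x$ is optimal at $z$ and $p_x(h)>0$, then the continuation of $x$ after $h$ is optimal at $z_h$.
\item[(b)] For each $z\in D$, let $f(z)$ be the first move of any policy that is optimal at $z$, and define $f$ arbitrarily outside $D$. Then playing $f$ of the current state in every period is optimal at every $z\in D$.
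\end{itemize}
\end{lemma}

\noindent{\bf Proof.} See Appendix B.\medskip

Part (a) is where the short lives of the Player 2s matter. Their replies do not depend on what Player 1 plans to do later, so he can improve a continuation without disturbing earlier payoffs. With forward-looking followers this can fail \cite{SC}. No measurability of $f$ is needed in (b), since there are only countably many public histories.

\subsection{Equilibrium Payoffs: Finite and Infinite Horizons}

\begin{theorem}\label{thm:main}
Let $T\le\infty$ and $\delta\in(0,1)$, and let equilibrium be as in Definition \ref{def:eq}. For every Perfect Bayesian Equilibrium satisfying Assumption \ref{ass}(i), respectively (ii), there is a Markov Perfect Equilibrium that satisfies the same condition and gives the normal type the same payoff. Hence, under Assumption \ref{ass}, the two sets of equilibrium payoffs of the normal type coincide.
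\end{theorem}

\noindent{\bf Proof.} Let $(\sigma^1,R)$ be the equilibrium, $\sigma$ its profile, and $x$ the public version of $\sigma$. Take $\gamma$ unfavorable in case (i) and favorable in case (ii). For every policy $y$,
\begin{equation}\label{eq:chain}
J(z_0,y)\;\le\;\pi_1(y,R(y))\;\le\;\pi_1(\sigma)\;=\;J(z_0,x).
\end{equation}
The middle step is the equilibrium condition, and the outer steps follow from Lemma \ref{lem:avg}, term by term. Indeed, in case (i), no best reply is worse for the normal type than $\gamma$, and along $\sigma$ the best reply is unique. In case (ii), $R$ and $\gamma$ both maximize $g$ over the best replies.

So $x$ is optimal at $z_0$, and $\pi_1(\sigma)=V(z_0)$. Take $f$ from Lemma \ref{lem:first}(b). Against $R_\gamma$, the Markov strategy $f$ earns $V(z_0)$, and no strategy earns more. Thus $(f,R_\gamma)$ is a Markov Perfect Equilibrium with payoff $\pi_1(\sigma)$. In case (ii) it satisfies (ii).

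In case (i) we choose $f$ so that it too meets no ties. For each state of the form $z_h$ with $p_x(h)>0$, pick one such $h$ and set $f(z_h)=x(h)$, as Lemma \ref{lem:first}(a) permits. Any other state that occurs under $P_\sigma$ has $\mu(\omega^n)=0$, and there $q_{\mu,\alpha}$ does not depend on $\alpha$. So at each state that occurs under $P_\sigma$, the strategy $f$ produces a law $q$ that $\sigma$ also produces at that state. By induction on $t$, every state and posterior that occurs with positive probability under $f$ also does so under $\sigma$, which gives (i).

The reverse inclusion of payoff sets holds by definition. \qed

\begin{remark}
Taking suprema in \eqref{eq:rec} gives the dynamic programming equation
\[
V(z)=\sup_{\alpha}\Big\{(1-\delta)\,r(\mu,\alpha)+\delta\sum_s\rho(s|\alpha)\,V\big(F(z,\alpha,s)\big)\Big\},\qquad k\ge1,
\]
and $f(z)$ attains the supremum for $z\in D$. The equation is a by-product of the construction, and the proof does not use it.
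\end{remark}

\begin{remark}
Assumption \ref{ass} is needed only to obtain \eqref{eq:chain}. If $R=R_\gamma$ for some reply rule $\gamma$, then \eqref{eq:chain} is immediate, and the payoff equivalence follows in the same way. This covers any fixed way of breaking ties as a function of the posterior $\kappa$, including one that uses $\kappa$ to judge what is better for Player 1.
\end{remark}

\section{Existence and Behavior off the Equilibrium Path}

Call the equilibrium $(f,R_\gamma)$ \emph{optimal after $h$} if the Markov strategy $f$ is optimal at the state $z_h$ that it generates from $z_0$. Formula \eqref{eq:pay} holds for any prior. So this condition says that no strategy, public or private, does better against $R_\gamma$ in the game restarted at $z_h$. The Player 2s, for their part, best reply to their beliefs after every history by construction.

Lemma \ref{lem:first} already gives optimality after every history that the normal type reaches with positive probability. If $\rho$ has full support, there are no other histories. A compactness argument handles the general case and also settles existence.

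\begin{theorem}\label{thm:supp}
Let $T\le\infty$ and $\delta\in(0,1)$, and let equilibrium be as in Definition \ref{def:eq}.
\begin{itemize}
\item[(a)] For a favorable reply rule, $D$ contains every state. Hence equilibria satisfying Assumption \ref{ass}(ii) exist, and all of them give the normal type $V(z_0)$.
\item[(b)] Under either part of Assumption \ref{ass}, the Markov Perfect Equilibrium in Theorem \ref{thm:main} can be chosen to be optimal after every public history.
\end{itemize}
\end{theorem}

\noindent{\bf Proof.} See Appendix D.\medskip

By (b), requiring optimality after every public history removes no payoff from either set in Theorem \ref{thm:main}.

\section{Conclusion}

Under the leader-follower concept and the assumption on ties, an equilibrium strategy, averaged over private histories, solves a one-person control problem. Keeping one of its moves at each state yields a Markov equilibrium with the same payoff, whatever the horizon. The coordination example marks the limit of this reasoning. When deviations are not observed, histories with the same reputation can carry different continuation payoffs, and restricting attention to Markov strategies can lose equilibrium payoffs.

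\appendix

\subsection{Proof of Lemma \ref{lem:avg}.}

Given the type $\omega$ and the history $h$, the action $a_t$ has law $x(h)_\omega$. For the normal type this is the definition of $x$. The signal is then drawn from $\rho(\cdot|a_t)$. So, whenever $P_\sigma(\omega,h)>0$,
\[
P_\sigma(a_t=a,\,s_t=s\,|\,\omega,h)=x(h)_\omega(a)\,\rho(s|a).
\]
Induction on $|h|$ now gives $P_\sigma(h|\omega^n)=p_x(h)$ and, by Bayes' rule, $P_\sigma(\omega|h)=\mu_h(\omega)$ when $P_\sigma(h)>0$. This proves (a).

Given $(h,s_t)$, the reply $b_t$ is drawn from $\sigma^2(h,s_t)$ independently of $(\omega,a_t)$. Hence
\[
\mathbb E_\sigma[u^1(a_t,b_t)\,|\,\omega^n,h]=\sum_s g\big(x(h),s,\sigma^2(h,s)\big),
\]
and summing over $h$ gives \eqref{eq:pay}. The last claim follows from
\begin{equation}\label{eq:bound}
|p_x(h)\,g(x(h),s,b)|\le\|u^1\|_\infty\,p_x(hs).
\end{equation}
\qed

\subsection{Proof of Lemma \ref{lem:first}.}

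(a) In \eqref{eq:rec}, each $x_s$ can be changed without affecting any other term. So if $x$ is optimal at $z$ and $\rho(s|\alpha)>0$, then $x_s$ is optimal at $F(z,\alpha,s)$. Repeat this along $h$.

(b) Let $W(z)$ be the value of $J$ when $f$ is played from $z$, and let $M=\sup_{z\in D}\,(V(z)-W(z))$, so that $0\le M<\infty$. Take $z\in D$ with $k\ge1$, and put $\alpha=f(z)$ and $z_s=F(z,\alpha,s)$. Write \eqref{eq:rec} for the optimal policy that defines $f(z)$, write it again for $f$, and subtract. The first moves agree, so by (a),
\[
V(z)-W(z)=\delta\sum_{s:\,\rho(s|\alpha)>0}\rho(s|\alpha)\,\big(V(z_s)-W(z_s)\big)\le\delta M,
\]
because every $z_s$ in the sum lies in $D$. When $k=0$ the left side is zero. Thus $M\le\delta M$, and $M=0$. \qed

\subsection{Proof of Proposition \ref{prop:ex}.}

Player 2 strictly prefers $H$ if his posterior probability of $H$ exceeds $1/3$, and $L$ if it is below $1/3$. Both types play $H$ at $t=0$, so the belief at $t=1$ is $\mu_0$. After $s_0=-$, the posterior probability of $a_1=H$ is therefore $2/11$ if $s_1=+$ and $1/19$ if $s_1=-$. Everywhere else Player 2 is sure of $H$. So all prescribed replies are strict best replies.

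A one-period deviation costs the normal type at least $1-\delta=0.9$ at once, and gains at most $2\delta=0.2$ afterwards. By the one-shot deviation principle, the profile is a textbook equilibrium. Measure payoffs by the loss
\[
\ell=(1-\delta)\,\mathbb E_\sigma\Big[\sum_{t<T}\delta^t\big(2-u^1(a_t,b_t)\big)\,\Big|\,\omega^n\Big].
\]
Here $2-u^1\ge0$ always, and $2-u^1\ge1$ when $a_t=L$. Our profile has $\ell=(1-\delta)\delta/3=0.03$.

Now take a textbook equilibrium in which the normal type's mixed action depends only on the belief and the date. If he plays $L$ with positive probability at $t=0$, then playing it for sure is also optimal, so $\ell\ge0.9$. Otherwise the belief at $t=1$ is $\mu_0$ after both signals, and he uses the same mixed action after both. If that action gives $L$ positive probability, then playing $L$ for sure at $t=1$ is also optimal, so $\ell\ge(1-\delta)\delta=0.09$. If it does not, both players choose $H$ at $t=0$ and $t=1$, so $\ell\le2\delta^2=0.02$. In no case is $\ell=0.03$. \qed

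\subsection{Proof of Theorem \ref{thm:supp}.}

(a) The set of policies is compact in the product topology, so it suffices to show that $J(z,\cdot)$ is upper semicontinuous. It is a discounted sum of the terms
\[
\varphi_{h,s}(x)=p_x(h)\max_{b\in BR(\mu_h,x(h),s)}g(x(h),s,b).
\]
By \eqref{eq:bound}, the sum over periods converges uniformly, and $\varphi_{h,s}$ is continuous wherever $p_x(hs)=0$.

On the open set where $p_x(hs)>0$, the posterior $\kappa$ after $hs$ is continuous in $x$. Indeed, the updates do not involve $x$ while $\omega^n$ has weight zero, and once it has positive weight all Bayes denominators along $hs$ are positive. An action that is not a best reply at $x$ is therefore not one near $x$. So $\varphi_{h,s}$ is upper semicontinuous, and hence so is $J(z,\cdot)$.

A policy that is optimal at $z_0$ forms an equilibrium with $R_\gamma$. By \eqref{eq:chain}, every equilibrium satisfying (ii) pays $V(z_0)$.

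(b) In case (ii) this follows from (a) and Lemma \ref{lem:first}(b). In case (i) the rule $\gamma$ is unfavorable, and $c=\sup_\alpha r(\mu^n,\alpha)$ need not be attained. We repair this first. Let $r^+$ be the reward of a favorable rule. By (a) with $k=1$, the function $r^+(\mu^n,\cdot)$ has a maximizer $\alpha^*$, and
\[
r(\mu^n,\alpha^*)\le c\le r^+(\mu^n,\alpha^*).
\]
Modify $\gamma$ at $(\mu^n,\alpha^*)$ only, mixing the favorable and unfavorable replies so that the reward there equals $c$.

This does not lower $J$. It does not raise $V$ either, because the belief $\mu^n$ is absorbing, and per-period rewards arbitrarily close to $c$ were already available there. So optimal policies remain optimal. We may thus keep the values of $f$ that were copied from $x$ in the proof of Theorem \ref{thm:main}, and choose the others by Lemma \ref{lem:first}(b) for the modified rule. Replies have changed only at ties, so $(f,R_\gamma)$ is still an equilibrium with the same payoff, and it still satisfies (i).

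The set $D$ now contains every state with belief $\mu^n$, where repeating $\alpha^*$ is optimal. It also contains every state with $\mu(\omega^n)=0$. From such a state the beliefs $\mu_h$ do not depend on the policy, and nothing is lost by playing $\alpha^*$ wherever $\mu_h=\mu^n$. At all other histories, $\mu_h(\omega^n)=0$ and the best-reply sets do not depend on the policy. So $J$ is continuous on the compact set of policies restricted in this way, and it attains its maximum.

Finally, let $z\in D$ with $k\ge1$. A signal with $\rho(s|f(z))>0$ leads into $D$ by Lemma \ref{lem:first}(a). A signal with $\rho(s|f(z))=0$ leads to a state of one of the two kinds just treated. Hence every state that $f$ generates from $z_0$ lies in $D$, and Lemma \ref{lem:first}(b) completes the proof. \qed

\end{document}
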